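\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}[1]{\ensuremath{(\mathrm{P}_{#1})}}
\newcommand{\EE}[1]{\ensuremath{(\mathrm{E}_{#1})}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Banach spaces with Lipschitz projections]{On Banach spaces with Lipschitz projections onto polyhedral moving sets}
\author{Claude}
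\date{Autonomous unpublished manuscript}

\begin{abstract}
Bednarczuk and Rutkowski proved a Lipschitz estimate for projections onto polyhedral sets with locally Lipschitz data in Hilbert spaces. We determine, up to renorming, the Banach spaces to which it extends. A Banach space has an equivalent norm in which projections of outside points onto nonempty polyhedral moving sets are locally Lipschitz under the relaxed constant rank constraint qualification if and only if it is Hilbert generated and has an equivalent norm with modulus of convexity of power type $2$. In any other space, every equivalent norm admits a counterexample with at most two independent equations and one real parameter. We also find the best H\"older exponent over all equivalent norms on an infinite-dimensional $L^r(\mu)$ with $\mu$ semifinite. It is $1/(r-1)$ for $2\le r<\infty$. For $1<r<2$ it is $1$ if $\mu$ is $\sigma$-finite and $r/2$ otherwise.
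\end{abstract}
\maketitle

\section{Introduction}

The nearest point of a closed convex set is usually less regular than the motion of the set. In a Hilbert space it is H\"older continuous with exponent $1/2$ with respect to the bounded Hausdorff distance \cite{AW}. In a uniformly convex space there are estimates in terms of the modulus of convexity, see \cite{Penot}. More can be expected of sets given by finitely many linear constraints.

Let $X$ be a real Banach space and let $\D$ be a subset of a normed space. For $v\in X$ and $p\in\D$ we minimize $\|x-v\|$ over
\begin{equation}\label{eq:C}
C(p):=\left\{x\in X\ \bigg|\ \begin{array}{ll}\langle g_i(p),x\rangle=f_i(p),& i\in I_1,\\ \langle g_i(p),x\rangle\le f_i(p),& i\in I_2\end{array}\right\},
\end{equation}
where $I_1,I_2$ are disjoint finite sets and $f_i:\D\to\R$, $g_i:\D\to X^*$ are locally Lipschitz. The solution is denoted by $P(v,p)$.

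In Euclidean spaces and for smooth data, Robinson \cite{Rob} showed that $P$ need not be locally Lipschitz under the Mangasarian--Fromovitz condition. Positive results under the constant rank condition are given in \cite[Theorem 4.7.5]{FP} and \cite{Lu}. Bednarczuk and Rutkowski \cite[Theorem 6.4]{BR} treated Hilbert spaces and locally Lipschitz data. They proved that $P$ is Lipschitz around $(\bar v,\bar p)$, $\bar v\notin C(\bar p)$, if the sets have a representation which satisfies the relaxed constant rank constraint qualification (RCRCQ) of \cite{MS} and is stable in a sense which they introduce. This covers linearly independent active constraints \cite[Theorem 6.10]{BR}.

We ask how far the assumption that $X$ is a Hilbert space can be weakened. In $\ell_r^n$, $1<r<\infty$, the projection onto a fixed polyhedron is Lipschitz \cite{FL}. This is no longer so when the normals move, even if they stay independent.

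\begin{example}\label{ex:three}
Let $X=\ell_r^3$, $v=0$ and $s=r/(r-1)$.

(a) Let $r\ge2$. The projection onto the plane $x_1+ax_2=1$ is
\[
(1+|a|^s)^{-1}\bigl(1,\ |a|^{s-1}\sgn a,\ 0\bigr).
\]
Near $a=0$ it is not H\"older with any exponent greater than $s-1=1/(r-1)$.

(b) Let $1<r<2$ and consider, for $(a,b)$ near $(0,0)$, the line
\[
x_1+x_2=2,\qquad a(x_1-x_2)+x_3=b.
\]
A point $(1+y,1-y,b-2ay)$ with $|y|<1$ is the projection if and only if
\[
(1+y)^{r-1}-(1-y)^{r-1}=2a|b-2ay|^{r-1}\sgn(b-2ay).
\]
Take $a=\varepsilon^{2-r}$. Then $y=0$ for $b=0$, and $y=\varepsilon^r$ for
\[
b=2\varepsilon^2+\left(\frac{(1+\varepsilon^r)^{r-1}-(1-\varepsilon^r)^{r-1}}{2\varepsilon^{2-r}}\right)^{1/(r-1)}=O(\varepsilon^2).
\]
Near $(0,0)$ the projection is not H\"older with any exponent greater than $r/2$.
\end{example}

Here the failure is removed by passing to the Euclidean norm. We are interested in failures which no equivalent norm removes. For projections onto all closed subspaces the answer is classical. If these are all Lipschitz, then every closed subspace is complemented \cite{L64}, and $X$ is isomorphic to a Hilbert space \cite{LT71}. This argument gives nothing for \eqref{eq:C}, where the codimension is finite and the estimate is local. The answer for \eqref{eq:C} turns out to be a strictly larger class.

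Recall that $X$ is \emph{Hilbert generated} if some bounded linear operator from a Hilbert space into $X$ has dense range. All separable spaces have this property. The class was studied in \cite{FGHZ} in connection with uniformly G\^ateaux smooth norms. Our main result, Theorem \ref{th:main}, states that $X$ has an equivalent norm in which $P$ is locally Lipschitz (at outside points, for nonempty sets and under RCRCQ) if and only if $X$ is Hilbert generated and has an equivalent norm with modulus of convexity of power type $2$. No stable representation is needed for sufficiency. Necessity uses only systems of one or two independent equations with one real parameter. Hence the class does not grow if RCRCQ is replaced by the assumptions of \cite{BR}, or by linear independence.

We also determine the H\"older exponents that renorming can achieve in Hilbert generated spaces and in the spaces $L^r(\mu)$, $1<r<\infty$. For instance, let $1<r<2$. An arbitrarily small change of the norm of $\ell_r$ or $L^r[0,1]$ raises the exponent from $r/2$ to $1$. On $\ell_r(\Gamma)$ with $\Gamma$ uncountable, no equivalent norm gives more than $r/2$. The exponent $r/2$ is known from Bj\"ornest{\aa}l's estimate \cite{Bj} for a fixed subspace and the usual norm. We know of no earlier result which derives Hilbert generation from the regularity of metric projections.

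Section \ref{sec:facts} contains definitions and known facts. Section \ref{sec:suff} gives sufficient conditions under RCRCQ. In Section \ref{sec:two} we derive an inequality between second differences of the dual norm, which is the main tool for the necessary conditions of Section \ref{sec:nec}. The main results are in Section \ref{sec:main}. A renorming lemma is proved in the Appendix.

\section{Underlying facts}\label{sec:facts}

We assume throughout that $\dim X\ge2$, and we write $r'=r/(r-1)$. A norm on $X$ is called \emph{admissible} if it is strictly convex and $X$ is reflexive. For such a norm $P(v,p)$ is well defined whenever $C(p)\neq\emptyset$. For any other norm, either existence (by James' theorem) or uniqueness of the nearest point fails for some closed hyperplane.

For $x\in C(p)$ let $I_p(x):=\{i\in I_1\cup I_2\mid\langle g_i(p),x\rangle=f_i(p)\}$.

\begin{definition}[\cite{MS,BR}]
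RCRCQ holds at $(\bar p,\bar x)$, $\bar x\in C(\bar p)$, if for every $J$ with $I_1\subset J\subset I_{\bar p}(\bar x)$ the rank of $\{g_i(p),\ i\in J\}$ is constant near $\bar p$.
\end{definition}

\begin{definition}\label{def:P}
Let $0<\alpha\le1$ and let the norm of $X$ be admissible.
\begin{enumerate}[(i)]
\item The norm has property \PP{\alpha} if the following is true for every system \eqref{eq:C}. Whenever
\begin{equation}\label{eq:hyp}
C(p)\ne\emptyset\text{ for $p$ near }\bar p,\quad \bar v\notin C(\bar p),\quad\text{RCRCQ holds at }(\bar p,P(\bar v,\bar p)),
\end{equation}
there is $\ell>0$ such that for all $(v_1,p_1),(v_2,p_2)$ near $(\bar v,\bar p)$
\[
\|P(v_1,p_1)-P(v_2,p_2)\|\le\ell\,(\|v_1-v_2\|+\|p_1-p_2\|)^\alpha.
\]
\item The norm has property \EE{\alpha} if $p\mapsto P(0,p)$ is $\alpha$-H\"older near $p=0$ for every system \eqref{eq:C} with $\D=[0,1]$, $I_2=\emptyset$ and $|I_1|\in\{1,2\}$ such that, for all $p$, the $g_i(p)$ are linearly independent and $0\notin C(p)$.
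\end{enumerate}
\end{definition}

Property \PP{\alpha} implies \EE{\alpha}. Admissibility is understood to be part of both.

Let the norm be admissible. For $g\in X^*\setminus\{0\}$ let $G(g)$ be the unique unit vector of $X$ with $\langle g,G(g)\rangle=\|g\|$. The mapping $G$ is the G\^ateaux derivative of the dual norm.

Let $v\notin C(p)\neq\emptyset$, $x=P(v,p)$ and $d=\|v-x\|$. Separate $C(p)$ from the open ball of radius $d$ around $v$ and apply the Farkas lemma. This gives $u\in X^*$ with
\begin{equation}\label{eq:KKT}
\|u\|=1,\quad x=v-d\,G(u),\quad u=\sum_{i\in I_p(x)}\lambda_ig_i(p),\quad\lambda_i\ge0\text{ for }i\in I_2.
\end{equation}

A norm is \emph{$R$-convex}, $2\le R<\infty$, if its modulus of convexity is of power type $R$. This means that $2-\|x+y\|\ge c\|x-y\|^R$ for some $c>0$ and all unit vectors $x,y$. Such norms are admissible. A norm is \emph{$(1+\alpha)$-smooth} if $\|x+z\|+\|x-z\|\le2+c\|z\|^{1+\alpha}$ for all unit $x$ and all $z$. It is enough to check this for small $\|z\|$. We use the following known facts.

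\begin{enumerate}[(F1)]
\item \cite[Chapter IV]{DGZ} For reflexive $X$ and $0<\alpha\le1$ the following are equivalent: the norm is $(1+1/\alpha)$-convex; the dual norm is $(1+\alpha)$-smooth; the dual norm is differentiable away from $0$ and its derivative $G$ is $\alpha$-H\"older on the unit sphere. In this case, by homogeneity, the derivative $g\mapsto\|g\|G(g)$ of $\frac12\|\cdot\|^2$ is $\alpha$-H\"older on bounded sets.
\item \cite[Section 1.e]{LT79} The usual norm of $L^r(\mu)$, $1<r<\infty$, is $\max\{r,2\}$-convex. An $R$-convex space has cotype $R$, so $\ell_r$ has no equivalent $R$-convex norm with $R<r$.
\item \cite[Chapter 5]{BL} If $X$ is reflexive, the unit ball of $X^*$ has a strongly exposed point. That is, there are unit vectors $\bar g\in X^*$ and $\xi\in X$ with $\langle\bar g,\xi\rangle=1$ such that $\|u_n\|\le1$ and $\langle u_n,\xi\rangle\to1$ imply $\|u_n-\bar g\|\to0$.
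\end{enumerate}

For unit vectors $u_1,u_2\in X^*$ put
\[
M(u_1,u_2):=\langle u_1-u_2,G(u_1)-G(u_2)\rangle=\bigl(1-\langle u_1,G(u_2)\rangle\bigr)+\bigl(1-\langle u_2,G(u_1)\rangle\bigr).
\]
Each bracket is at least $2-\|G(u_1)+G(u_2)\|$ and at least $2-\|u_1+u_2\|$. Therefore
\begin{equation}\label{eq:mono}
\begin{aligned}
M(u_1,u_2)&\ge c\|G(u_1)-G(u_2)\|^R&&\text{if $X$ is $R$-convex},\\
M(u_1,u_2)&\ge c\|u_1-u_2\|^S&&\text{if $X^*$ is $S$-convex}.
\end{aligned}
\end{equation}

\section{RCRCQ and H\"older continuity of projections}\label{sec:suff}

When \eqref{eq:hyp} holds we write $\bar x:=P(\bar v,\bar p)$, $A:=I_{\bar p}(\bar x)$ and
\[
V(p):=\spn\{g_i(p),\ i\in A\}.
\]
In this section $c$ denotes positive constants which may change from line to line but do not depend on the points taken near $(\bar v,\bar p)$.

The first lemma is a form of the usual reduction to independent normals, cf.\ \cite{BR0,BR}, in which signs are preserved.

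\begin{lemma}\label{lem:mult}
Assume \eqref{eq:hyp}. There are $\kappa>0$ and a neighbourhood $U$ of $\bar p$ such that, for $p\in U$, every $w=\sum_{i\in A}\lambda_ig_i(p)$ can be written as $w=\sum_{i\in A}\nu_ig_i(p)$, where $\sum_{i\in A}|\nu_i|\le\kappa\|w\|$ and, for each $i\in A\cap I_2$, either $\nu_i=0$ or $\nu_i\lambda_i>0$.
\end{lemma}

\begin{proof}
Choose $U$ on which the ranks in RCRCQ are constant. By continuity, after shrinking $U$ there is $\kappa$ such that
\begin{equation}\label{eq:indep}
\sum_{i\in J}|\nu_i|\le\kappa\Bigl\|\sum_{i\in J}\nu_ig_i(p)\Bigr\|,\qquad p\in U,\ \nu\in\R^J,
\end{equation}
for each $J\subset A$ for which $g_i(\bar p)$, $i\in J$, are independent. Put $Z(p):=\spn\{g_i(p),\ i\in I_1\}$ and let $J_1\subset I_1$ index a basis of $Z(\bar p)$. By \eqref{eq:indep} and RCRCQ, $J_1$ indexes a basis of $Z(p)$ for all $p\in U$.

Apply Carath\'eodory's theorem for cones in $X^*/Z(p)$ to the classes of the vectors $(\sgn\lambda_i)g_i(p)$, $i\in A\cap I_2$, $\lambda_i\ne0$. We obtain $J_2\subset A\cap I_2$ and a representation $w=\sum_{i\in J_1\cup J_2}\nu_ig_i(p)$ by independent vectors, with $\nu_i\lambda_i>0$ on $J_2$. By RCRCQ, the family $\{g_i(\bar p),\ i\in I_1\cup J_2\}$ has rank $|J_1|+|J_2|$. Hence $g_i(\bar p)$, $i\in J_1\cup J_2$, are independent, and \eqref{eq:indep} applies.
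\end{proof}

\begin{proposition}\label{prop:basic}
Let the norm be admissible, let $G$ be norm-continuous, and assume \eqref{eq:hyp}. For $(v_1,p_1),(v_2,p_2)$ near $(\bar v,\bar p)$ there are unit vectors $u_1,u_2\in X^*$ and $w\in V(p_1)$ such that, with
\[
\eta:=\|v_1-v_2\|+\|p_1-p_2\|,\quad a:=\|u_1-u_2\|,\quad b:=\|G(u_1)-G(u_2)\|,
\]
we have
\begin{align}
\|P(v_1,p_1)-P(v_2,p_2)\|&\le c(b+\eta),\label{eq:b1}\\
\|u_1-u_2-w\|&\le c\eta,\label{eq:b2}\\
M(u_1,u_2)&\le c\eta(a+b+\eta).\label{eq:b3}
\end{align}
\end{proposition}

\begin{proof}
We first remove the inactive constraints. Let $C_A(p)\supset C(p)$ be defined by the constraints with $i\in A$. Let $P_A(v,p)$ be the projection onto it and $d(v,p):=\dist(v,C_A(p))$. The convex sets $C_A(\bar p)$ and $C(\bar p)$ coincide near $\bar x$. Hence $P_A(\bar v,\bar p)=\bar x$ and $d(\bar v,\bar p)>0$.

Let $p$ be near $\bar p$ and $y\notin C_A(p)$. Apply \eqref{eq:KKT} to $y$ and $C_A(p)$. By Lemma \ref{lem:mult} we may assume that $\sum|\lambda_i|\le\kappa$. Then
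\[
d(y,p)=\langle u,y-P_A(y,p)\rangle=\sum_i\lambda_i\bigl(\langle g_i(p),y\rangle-f_i(p)\bigr).
\]
So $d(y,p)$ is at most $\kappa$ times the largest violation at $y$ of a constraint of $C_A(p)$. This is a uniform version of Hoffman's bound \cite{Hof}. With $y=\bar x$ it shows that $d$, and hence $P_A$, is bounded near $(\bar v,\bar p)$. With $y=P_A(v_1,p_1)$ and $p=p_2$ it then gives $d(v_2,p_2)\le d(v_1,p_1)+c\eta$. Thus $d$ is Lipschitz and bounded away from $0$ near $(\bar v,\bar p)$.

Let $(v_n,p_n)\to(\bar v,\bar p)$. Write $P_A(v_n,p_n)=v_n-d(v_n,p_n)G(u_n)$, where the unit vector $u_n$ is a combination of the $g_i(p_n)$ with bounded coefficients. Along a subsequence $u_n$ converges in norm, and so does $P_A(v_n,p_n)$. The limit lies in $C_A(\bar p)$ at distance $d(\bar v,\bar p)$ from $\bar v$, so it is $\bar x$. It follows that $P_A$ is continuous at $(\bar v,\bar p)$. Near this point $P_A(v,p)$ therefore satisfies the constraints with $i\notin A$, and $P=P_A$.

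For $j=1,2$ put $x_j:=P(v_j,p_j)$ and $d_j:=d(v_j,p_j)$. By \eqref{eq:KKT} and Lemma \ref{lem:mult},
\[
x_j=v_j-d_jG(u_j),\qquad u_j=\sum_{i\in A}\lambda_i^jg_i(p_j),\qquad\|u_j\|=1,\qquad\sum_{i\in A}|\lambda_i^j|\le\kappa.
\]
Let $s_i^j:=\langle g_i(p_j),x_j\rangle-f_i(p_j)$. Then $s_i^j=0$ for $i\in I_1$, while $s_i^j\le0\le\lambda_i^j$ and $\lambda_i^js_i^j=0$ for $i\in A\cap I_2$. Since $d$ is Lipschitz,
\begin{equation}\label{eq:diff}
x_2-x_1=d_1\bigl(G(u_1)-G(u_2)\bigr)+e,\qquad\|e\|\le c\eta,
\end{equation}
which gives \eqref{eq:b1}. The vector $w:=\sum_{i\in A}(\lambda_i^1-\lambda_i^2)g_i(p_1)$ satisfies \eqref{eq:b2}.

Let $\nu_i$ be the coefficients given by Lemma \ref{lem:mult} for this representation of $w$. Let $i\in A\cap I_2$. If $\nu_i>0$, then $\lambda_i^1>0$ and so $s_i^1=0$. If $\nu_i<0$, then $\lambda_i^2>0$ and so $s_i^2=0$. Hence $\nu_i(s_i^2-s_i^1)\le0$ for all $i\in A$. Moreover, $\langle g_i(p_1),x_2-x_1\rangle$ differs from $s_i^2-s_i^1$ by at most $c\eta$. Consequently,
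\[
\langle w,x_2-x_1\rangle\le c\eta\sum_{i\in A}|\nu_i|\le c\eta\|w\|\le c\eta(a+\eta).
\]
By \eqref{eq:diff}, \eqref{eq:b2} and \eqref{eq:b1},
\[
d_1M(u_1,u_2)\le\langle w,x_2-x_1\rangle+c\eta\|x_2-x_1\|+c\eta a\le c\eta(a+b+\eta).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:suff}
Let the norm of $X$ be $R$-convex.
\begin{enumerate}[(i)]
\item If the dual norm is $S$-convex, then \PP{\alpha} holds with $\alpha=\min\{R',S'\}/R$.
\item Suppose that $T$ is a bounded injective linear operator from $X^*$ to a Hilbert space and $M(u_1,u_2)\ge\|T(u_1-u_2)\|^2$ for all unit vectors $u_1,u_2$. Then \PP{\alpha} holds with $\alpha=1/(R-1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume \eqref{eq:hyp}. By (F1), Proposition \ref{prop:basic} applies, and we may assume $\eta\le1$. In case (i), \eqref{eq:mono} and \eqref{eq:b3} give
\begin{equation}\label{eq:young}
a^S+b^R\le c\eta(a+b+\eta).
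\end{equation}
By Young's inequality, $b^R\le c(\eta^{S'}+\eta^{R'}+\eta^2)\le c\eta^{\min\{R',S'\}}$. Now use \eqref{eq:b1}.

In case (ii), $T$ is bounded below on the finite-dimensional space $V(\bar p)$. By Lemma \ref{lem:mult}, every $w\in V(p)$ is within $c\|p-\bar p\|\|w\|$ of $V(\bar p)$. Hence $\|w\|\le c\|Tw\|$ for all $w\in V(p)$ and all $p$ near $\bar p$. With \eqref{eq:b2} this yields
\[
a^2\le c\bigl(\|T(u_1-u_2)\|^2+\eta^2\bigr)\le c\bigl(M(u_1,u_2)+\eta^2\bigr).
\]
Thus \eqref{eq:young} holds with $S=2$, and we get the exponent $R'/R=1/(R-1)$.
\end{proof}

\begin{remark}
By Proposition \ref{prop:suff}, Hilbert norms have \PP{1}. In a Hilbert space the mapping $v\mapsto v-2P(v,p)$ is nonexpansive. So \PP{1} gives the local estimate
\[
\|(v_1-v_2)-2[P(v_1,p_1)-P(v_2,p_2)]\|\le\|v_1-v_2\|+2\ell\|p_1-p_2\|
\]
of \cite[Theorem 6.4]{BR}, with nonemptiness of the sets in place of stability of the representation. In the smooth finite-dimensional case compare \cite{Lu}.
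\end{remark}

The norm below is obtained by the standard transfer method, see \cite[Chapter II]{DGZ}.

\begin{proposition}\label{prop:renorm}
Let $X$ be Hilbert generated and let $\|\cdot\|_0$ be an equivalent $(1+1/\alpha)$-convex norm on $X$, $0<\alpha\le1$. For every $\varepsilon>0$ there is a norm $\|\cdot\|$ with property \PP{\alpha} such that $\|x\|\le\|x\|_0\le(1+\varepsilon)\|x\|$ for all $x\in X$.
\end{proposition}

\begin{proof}
The space $X$ is reflexive. Let $T:X^*\to\HH$ be the adjoint of an operator with dense range from a Hilbert space $\HH$ to $X$. Then $T$ is injective. Denote the dual of $\|\cdot\|_0$ by the same symbol and its derivative by $G_0$. After scaling, $\|Tg\|\le\varepsilon\|g\|_0$. The norm
\[
\|g\|:=\bigl(\|g\|_0^2+\|Tg\|^2\bigr)^{1/2},\qquad g\in X^*,
\]
is dual to a norm on $X$ which satisfies the required inequalities. On its unit sphere it has the derivative
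\[
G(u)=\|u\|_0G_0(u)+T^*Tu.
\]
By (F1), $G$ is $\alpha$-H\"older there, and the new norm on $X$ is $(1+1/\alpha)$-convex. The first summand is the derivative of a convex function, so it is monotone. Hence $M(u_1,u_2)\ge\|T(u_1-u_2)\|^2$, and Proposition \ref{prop:suff}(ii) applies.
\end{proof}

\section{Two equations and second differences of the dual norm}\label{sec:two}

For $m=1,2$ let $\Omega_m$ be the open set of all $z=(g_1,\dots,g_m,f)\in(X^*)^m\times\R^m$ with independent $g_i$ and $f\neq0$. Let $\Pi_m(z)$ be the solution of least norm of the system $\langle g_i,x\rangle=f_i$, $i\le m$.

\begin{lemma}\label{lem:curve}
If the norm has \EE{\alpha}, then $\Pi_1$ and $\Pi_2$ are locally $\alpha$-H\"older. In particular, $G$ is locally $\alpha$-H\"older on $X^*\setminus\{0\}$.
\end{lemma}

\begin{proof}
Suppose that $\Pi_m$ is not $\alpha$-H\"older in any neighbourhood of $\bar z\in\Omega_m$. Take a ball in $\Omega_m$ with centre $\bar z$. It contains points $z_n,z_n'$ within $2^{-n}$ of $\bar z$ such that
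\[
\|\Pi_m(z_n)-\Pi_m(z_n')\|>n\|z_n-z_n'\|^\alpha.
\]
The polygonal line through $z_1,z_1',z_2,z_2',\dots$, completed by $\bar z$, has finite length $\Lambda>0$. Parametrize it with constant speed by $p\in[0,1]$, starting from $\bar z$. This defines a system as in Definition \ref{def:P}(ii). The points $z_n,z_n'$ correspond to parameters $p_n,p_n'\to0$ with $|p_n-p_n'|=\|z_n-z_n'\|/\Lambda$, contrary to \EE{\alpha}. The last assertion follows from $G(g)=\|g\|\,\Pi_1(g,1)$.
\end{proof}

For a function $\Phi$ on $X^*$ put
\[
\Delta_\Phi(g;z):=\Phi(g+z)+\Phi(g-z)-2\Phi(g).
\]
We omit the subscript when $\Phi$ is the dual norm. In Example \ref{ex:three}(b), one normal points in a direction in which the dual norm is flat, and it is tilted towards a direction in which that norm is curved. The next proposition shows that \EE{\alpha} limits this behaviour for every norm. It is important that the constants do not depend on the second direction $k$.

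\begin{proposition}\label{prop:key}
Let the norm have \EE{\alpha} and let $\bar g,h\in X^*$ be linearly independent. There are $\rho\in(0,1)$ and $c>0$ such that
\begin{equation}\label{eq:key}
\Delta\bigl(g;\tfrac\sigma2k\bigr)\le\Delta(g;th)+c\,\sigma\left(\frac{\Delta(g;4th)+\Delta(g;4\sigma k)}{t}\right)^{\alpha}
\end{equation}
whenever $\|g-\bar g\|\le\rho$, $\|k\|\le1$, $0<t\le\rho$ and $0<\sigma\le\rho t$.
\end{proposition}

\begin{proof}
Put $h':=h+(\sigma/t)k$ and $z:=th'=th+\sigma k$. For small $\rho$ the vectors $g,h'$ are independent. Put $y:=G(g+z)-G(g)$.

Let $u\in\{g,g+z\}$. Every solution $x$ of
\[
\langle g,x\rangle=\langle g,G(u)\rangle,\qquad\langle h',x\rangle=\langle h',G(u)\rangle
\]
satisfies $\langle u,x\rangle=\|u\|$, and hence $\|x\|\ge1$. So $G(u)$ is the solution of least norm. Since $G$ is continuous, the data of both systems are, for small $\rho$, as close as we wish to the point $(\bar g,h,(\|\bar g\|,\langle h,G(\bar g)\rangle))$ of $\Omega_2$. By Lemma \ref{lem:curve} we can fix $\rho$ and $c$ such that
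\begin{equation}\label{eq:y}
\|y\|\le c\bigl(|\langle g,y\rangle|+|\langle h',y\rangle|\bigr)^\alpha.
\end{equation}

The function $B(e):=\|g+e\|-\|g\|-\langle e,G(g)\rangle$ is convex and nonnegative on $X^*$. It satisfies $B(e)+B(-e)=\Delta(g;e)$, and $y$ is its derivative at $z$. Therefore
\[
\langle z,y\rangle\le B(2z)-B(z)\le\tfrac12\bigl(B(4th)+B(4\sigma k)\bigr).
\]
By the definition of $G$ we have $\langle g,y\rangle\le0\le\langle g+z,y\rangle$. Thus $|\langle g,y\rangle|\le\langle z,y\rangle=t\langle h',y\rangle$. As $t\le1$,
\begin{equation}\label{eq:upper}
|\langle g,y\rangle|+|\langle h',y\rangle|\le\frac{2\langle z,y\rangle}{t}\le\frac{\Delta(g;4th)+\Delta(g;4\sigma k)}{t}.
\end{equation}
On the other hand, $\frac\sigma2k$ is the midpoint of $z$ and $-th$, and $B(z)\le B(th)+\sigma\langle k,y\rangle$. Hence
\[
2B\bigl(\tfrac\sigma2k\bigr)\le B(z)+B(-th)\le\Delta(g;th)+\sigma\|y\|.
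\]
By \eqref{eq:y} and \eqref{eq:upper}, $2B(\frac\sigma2k)$ is at most the right-hand side of \eqref{eq:key}. Replacing $k$ by $-k$ gives the same bound for $2B(-\frac\sigma2k)$. The mean of the two bounds is \eqref{eq:key}.
\end{proof}

\begin{corollary}\label{cor:avg}
Let $\bar g,h,\rho,c$ be as in Proposition \ref{prop:key}. Let $\omega$ be a Borel probability measure on a finite-dimensional subspace of $X^*$, supported in $\{\|e\|\le\rho/2\}$, and let $\Phi(g):=\int\|g+e\|\,d\omega(e)$. Then \eqref{eq:key} holds with $\Delta_\Phi$ in place of $\Delta$, for $\|g-\bar g\|\le\rho/2$ and the same $k,t,\sigma$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:key} at $g+e$, integrate, and use Jensen's inequality for the concave function $\tau\mapsto\tau^\alpha$.
\end{proof}

\section{Necessary conditions}\label{sec:nec}

In this section the norm has property \EE{\alpha} for some $\alpha\in(0,1]$. Fix $\bar g$ and $\xi$ as in (F3) and put $Y:=\{h\in X^*\mid\langle h,\xi\rangle=0\}$. We have $\|\bar g+h\|\ge1$ on $Y$, and moreover
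\begin{equation}\label{eq:theta}
\theta(\varepsilon):=\inf\{\|\bar g+h\|-1\mid h\in Y,\ \|h\|\ge\varepsilon\}>0\quad\text{for all }\varepsilon>0.
\end{equation}
Indeed, if $h_n\in Y$ and $\|\bar g+h_n\|\to1$, then (F3) applied to $(\bar g+h_n)/\|\bar g+h_n\|$ gives $h_n\to0$. Fix also a unit vector $k\in Y$. Then
\begin{equation}\label{eq:curved}
\Delta(\bar g;\varepsilon k)\ge2\theta(\varepsilon).
\end{equation}

For a continuous function $\Psi$ on $X^*$ we shall use the average
\[
\Psi^\varepsilon(g):=\varepsilon^{-2}\int_{-\varepsilon}^{\varepsilon}(\varepsilon-|\tau|)\Psi(g+\tau k)\,d\tau,
\]
whose weight is a probability density. This average is twice continuously differentiable on lines parallel to $k$, and
\begin{equation}\label{eq:tent}
\frac{d^2}{d\tau^2}\Psi^\varepsilon(g+\tau k)=\varepsilon^{-2}\Delta_\Psi(g+\tau k;\varepsilon k).
\end{equation}

\begin{proposition}\label{prop:type}
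The space $X$ has an equivalent $(1+1/\alpha)$-convex norm.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:curve}, $G$ is $\alpha$-H\"older near $\bar g$. So the even convex function $\psi(h):=\Delta(\bar g;h)$ on $Y$ has an $\alpha$-H\"older derivative near $0$. Also $\psi(h)\ge2\theta(\varepsilon)$ for $\|h\|\ge\varepsilon$. By Lemma \ref{lem:app} (see Appendix), $Y$ has an equivalent $(1+\alpha)$-smooth norm. By the last part of (F1), the $\ell_2$-sum of this space and $\R$ has a norm with $\alpha$-H\"older derivative on the sphere. This sum is isomorphic to $X^*$, and (F1) gives the assertion.
\end{proof}

In the next proof we smooth on finite-dimensional subspaces and pass to a limit by compactness. This device comes from Lindenstrauss \cite{L64}. The difficulty here is to show that the limit is nondegenerate, and Proposition \ref{prop:key} is used for that.

\begin{proposition}\label{prop:HG}
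If $\alpha=1$, then $X$ is Hilbert generated.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:curve}, $G$ is Lipschitz with some constant $L$ on a ball of radius $3\varepsilon_0<1$ around $\bar g$. Fix $0<\varepsilon\le\varepsilon_0$. Let $\mathcal E$ be the set of finite-dimensional subspaces of $X^*$ containing $k$, directed by inclusion.

For $E\in\mathcal E$ choose a $C^\infty$ probability density $\omega_E$ on $E$, supported in the ball around $0$ of radius $\min\{\varepsilon,\theta(\varepsilon)/4\}$. Put
\[
\Psi(g):=\int_E\|g+e\|\,\omega_E(e)\,de,\qquad\Phi:=\Psi^\varepsilon.
\]
Then $\Phi$ is an average of translates of the dual norm by vectors of $E$ of length at most $2\varepsilon$. It is convex, and its restriction to $\bar g+E$ is smooth. Its Hessian at $\bar g$,
\[
Q_{\varepsilon,E}(h):=\lim_{t\to0}t^{-2}\Delta_\Phi(\bar g;th),\qquad h\in E,
\]
is a quadratic form on $E$. For $\|g-\bar g\|\le2\varepsilon$ and $0<t\|h\|\le\varepsilon_0$ we have
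\[
\Delta(g;th)=\int_0^t\langle h,G(g+\tau h)-G(g-\tau h)\rangle\,d\tau\le Lt^2\|h\|^2.
\]
Hence $0\le Q_{\varepsilon,E}(h)\le L\|h\|^2$. Since $\Psi$ differs from the dual norm by at most $\theta(\varepsilon)/4$, formulas \eqref{eq:tent} and \eqref{eq:curved} give
\begin{equation}\label{eq:Qk}
Q_{\varepsilon,E}(k)=\varepsilon^{-2}\Delta_\Psi(\bar g;\varepsilon k)\ge\varepsilon^{-2}\theta(\varepsilon).
\end{equation}

Take an ultrafilter on $\mathcal E$ containing all the sets $\{E\mid E\supset E_0\}$, $E_0\in\mathcal E$. Along it the symmetric bilinear forms associated with $Q_{\varepsilon,E}$ converge at every pair of vectors of $X^*$. The limit defines a quadratic form $Q_\varepsilon$ on $X^*$ with $0\le Q_\varepsilon\le L\|\cdot\|^2$.

Let $h\in Y\setminus\{0\}$. Then $\bar g,h$ are independent. Take $\rho,c$ from Proposition \ref{prop:key} and put $\beta:=\min\{\rho,1/(128c)\}$. Suppose that $4\varepsilon\le\rho$ and $h\in E$. Apply Corollary \ref{cor:avg} at $g=\bar g$ with $\sigma=\beta t$, divide by $t^2$ and let $t\to0$. We get
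\[
\tfrac14\beta^2Q_{\varepsilon,E}(k)\le Q_{\varepsilon,E}(h)+16c\beta\bigl(Q_{\varepsilon,E}(h)+\beta^2Q_{\varepsilon,E}(k)\bigr).
\]
As $16c\beta\le1/8$, this and \eqref{eq:Qk} imply
\[
Q_{\varepsilon,E}(h)\ge\frac{\beta^2\theta(\varepsilon)}{9\varepsilon^2}.
\]
The bound does not depend on $E$. Hence $Q_\varepsilon(h)>0$ for all $\varepsilon\le\min\{\varepsilon_0,\rho/4\}$.

It follows that the bounded quadratic form
\[
Q(h):=\langle h,\xi\rangle^2+\sum_{n=1}^\infty2^{-n}Q_{\varepsilon_0/n}(h)
\]
is positive at every $h\in X^*\setminus\{0\}$. Let $\HH$ be the completion of $(X^*,Q^{1/2})$ and let $T:X^*\to\HH$ be the inclusion. It is bounded and injective. Since $X$ is reflexive, $T^*$ maps $\HH$ onto a dense subspace of $X$.
\end{proof}

For $\alpha<1$ we cannot pass to Hessians, and we use \eqref{eq:key} at two different scales.

\begin{proposition}\label{prop:unc}
Let $2<s<\infty$. Suppose that there are $K>0$ and an uncountable family $(h_\gamma)_{\gamma\in\Gamma}$ of linearly independent vectors of $X^*$ such that
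\begin{equation}\label{eq:ls}
\Bigl\|\sum_{\gamma\in F}\pm h_\gamma\Bigr\|\le K|F|^{1/s}
\end{equation}
for all finite $F\subset\Gamma$ and all choices of signs. Then $\alpha\le s'/2$.
\end{proposition}

\begin{proof}
At most one $h_\gamma$ is a multiple of $\bar g$. Apply Proposition \ref{prop:key} to each of the others. Its conclusion persists when $\rho$ is decreased and $c$ is increased. As $\Gamma$ is uncountable, one pair $\rho,c$ serves all $\gamma$ in an infinite set $\Gamma_0$.

Put $\varepsilon:=\rho/2$, $\theta:=\theta(\varepsilon)$ and $\delta:=\min\{\varepsilon,\theta/8\}$. Let $\Phi:=\Psi^\varepsilon$, where $\Psi$ is the dual norm. Then $\Phi$ is convex and $1$-Lipschitz. We have $\Delta(g;\varepsilon k)\le2\varepsilon$ for all $g$. By \eqref{eq:curved}, $\Delta(g;\varepsilon k)\ge\theta$ for $\|g-\bar g\|\le\theta/4$. So \eqref{eq:tent} gives, for $\|g-\bar g\|\le\delta$ and $0<\sigma\le\delta$,
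\begin{equation}\label{eq:quad}
\Delta_\Phi\bigl(g;\tfrac\sigma2k\bigr)\ge\frac{\theta\sigma^2}{4\varepsilon^2},\qquad\Delta_\Phi(g;4\sigma k)\le\frac{32\sigma^2}{\varepsilon}.
\end{equation}

For $n\in\mathbb N$ put
\[
t:=\frac{\delta}{4K}\,n^{-1/s},\qquad\sigma:=4\varepsilon(\delta/\theta)^{1/2}\,n^{-1/2}.
\]
We look for a point near $\bar g$ at which $\Phi$ is flat at scale $t$ in one of the directions $h_\gamma$. Take distinct $\gamma_1,\dots,\gamma_n\in\Gamma_0$. Define $w_0:=\bar g$ and $w_j:=w_{j-1}\pm4th_{\gamma_j}$, choosing the sign which gives the larger value of $\Phi$. By \eqref{eq:ls}, $\|w_j-\bar g\|\le\delta$ for $j\le n$. By the choice of signs,
\[
\sum_{j=1}^n\Delta_\Phi(w_{j-1};4th_{\gamma_j})\le2\bigl(\Phi(w_n)-\Phi(w_0)\bigr)\le2\delta.
\]
Hence for some $j$ the vectors $g:=w_{j-1}$ and $h:=h_{\gamma_j}$ satisfy
\begin{equation}\label{eq:flat}
\Delta_\Phi(g;th)\le\Delta_\Phi(g;4th)\le2\delta/n,
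\end{equation}
where the first inequality holds by convexity.

Since $s>2$, for large $n$ we have $t\le\rho$ and $\sigma\le\min\{\delta,\rho t\}$. By Corollary \ref{cor:avg}, \eqref{eq:quad} and \eqref{eq:flat},
\[
\frac{4\delta}{n}\le\frac{2\delta}{n}+c'\,n^{-1/2}\bigl(n^{-1+1/s}\bigr)^\alpha,
\]
with $c'$ independent of $n$. Thus $n^{-1/2}=O(n^{-\alpha/s'})$, and so $\alpha\le s'/2$.
\end{proof}

\section{Main results}\label{sec:main}

\begin{theorem}\label{th:main}
For a real Banach space $X$ the following conditions are equivalent.
\begin{enumerate}[(i)]
\item $X$ has an equivalent norm with property \PP{1}.
\item $X$ has an equivalent norm with property \EE{1}.
\item $X$ is Hilbert generated and has an equivalent norm with modulus of convexity of power type $2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (i) implies (ii) by definition. Propositions \ref{prop:type} and \ref{prop:HG} show that (ii) implies (iii). Proposition \ref{prop:renorm} shows that (iii) implies (i).
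\end{proof}

In Hilbert generated spaces the same arguments settle every exponent.

\begin{theorem}\label{th:holder}
Let $X$ be Hilbert generated, for instance separable, and let $0<\alpha\le1$. The following conditions are equivalent.
\begin{enumerate}[(i)]
\item $X$ has an equivalent norm with property \PP{\alpha}.
\item $X$ has an equivalent norm with property \EE{\alpha}.
\item $X$ has an equivalent norm with modulus of convexity of power type $1+1/\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Propositions \ref{prop:type} and \ref{prop:renorm}.
\end{proof}

A measure is semifinite if every set of infinite measure has a subset of finite positive measure. All $\sigma$-finite measures and all counting measures are semifinite.

\begin{theorem}\label{th:Lr}
Let $1<r<\infty$, $0<\alpha\le1$, and let $\mu$ be semifinite.
\begin{enumerate}[(a)]
\item If $\dim L^r(\mu)\ge3$, the usual norm has \PP{\alpha} if and only if
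\[
\alpha\le\min\{r/2,\ 1/(r-1)\}.
\]
\item If $\dim L^r(\mu)=\infty$, some equivalent norm has \PP{\alpha} if and only if
\[
\alpha\le\begin{cases}1/(r-1)&\text{for }r\ge2,\\ 1&\text{for $r<2$ and $\mu$ $\sigma$-finite},\\ r/2&\text{for $r<2$ and $\mu$ not $\sigma$-finite}.\end{cases}
\]
\end{enumerate}
Both statements remain true with \EE{\alpha} in place of \PP{\alpha}.
\end{theorem}

\begin{proof}
It suffices to prove sufficiency for \PP{\alpha} and necessity for \EE{\alpha}. Put $s:=r'$.

(a) By (F2), Proposition \ref{prop:suff}(i) applies with $R=\max\{r,2\}$ and $S=\max\{s,2\}$. It gives the exponent $r/2$ for $r\le2$ and $s/r=1/(r-1)$ for $r\ge2$.

Conversely, take three disjoint sets of finite positive measure. Let $e_i$ and $e_i^*$ be their indicators, normalized in $L^r(\mu)$ and $L^s(\mu)$ respectively. The mapping $x\mapsto\sum_i\langle e_i^*,x\rangle e_i$ is a norm-one projection onto an isometric copy of $\ell_r^3$. Hence a system with normals in $\spn\{e_i^*\}$ has its solution of least norm in this copy. Example \ref{ex:three} and Lemma \ref{lem:curve} now give the bound on $\alpha$.

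(b) Let $r\ge2$. Sufficiency follows from (a). The space contains $\ell_r$. So if an equivalent norm has \EE{\alpha}, then $1+1/\alpha\ge r$ by Proposition \ref{prop:type} and (F2).

Let $r<2$ and let $\mu$ be $\sigma$-finite. Then $L^r(\mu)$ is isometric to $L^r(\mu_0)$ for a finite measure $\mu_0$. The inclusion of $L^2(\mu_0)$ in $L^r(\mu_0)$ is bounded and has dense range. By (F2) and Theorem \ref{th:main}, some equivalent norm has \PP{1}.

Let $r<2$ and let $\mu$ not be $\sigma$-finite. Sufficiency follows from (a). Take a maximal family of sets of finite positive measure whose pairwise intersections are null. If it were countable, the complement of its union would be null by maximality and semifiniteness, and $\mu$ would be $\sigma$-finite. So the family is uncountable. Its normalized indicators in $L^s(\mu)$ are independent, and they satisfy \eqref{eq:ls}, with a suitable $K$, in every equivalent norm. By Proposition \ref{prop:unc}, property \EE{\alpha} for an equivalent norm implies $\alpha\le r/2$.
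\end{proof}

\begin{example}
Let $1<r<2$ and $\varepsilon>0$. In the proof of Proposition \ref{prop:renorm} take for $T$ the inclusion of $L^{r'}[0,1]$ in $L^2[0,1]$, multiplied by $\varepsilon$. We find that
\[
\|x\|:=\inf\bigl\{(\|y\|_r^2+\varepsilon^{-2}\|z\|_2^2)^{1/2}\ \big|\ x=y+z\bigr\}
\]
is a norm on $L^r[0,1]$ with property \PP{1}, within a factor $1+\varepsilon$ of the usual norm.
\end{example}

The class of spaces in Theorem \ref{th:main} is neither closed under taking subspaces nor determined by separable subspaces.

\begin{corollary}
Let $1<r<2$ and let $\Gamma$ be uncountable. No equivalent norm on $\ell_r(\Gamma)$ has \EE{\alpha} with $\alpha>r/2$. Nevertheless, each separable closed subspace of $\ell_r(\Gamma)$ has an equivalent norm with \PP{1}, and so does some space containing $\ell_r(\Gamma)$ isometrically.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem \ref{th:Lr}(b), and the second from (F2) and Theorem \ref{th:main}. For the third, let $1<q<r$. Independent identically distributed symmetric $r$-stable variables indexed by $\Gamma$ span an isometric copy of $\ell_r(\Gamma)$ in $L^q$ of a probability space. Theorem \ref{th:Lr}(b) applies to this $L^q$.
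\end{proof}

\section{Conclusion}

Up to renorming, the local Lipschitz continuity of projections established in \cite{BR} extends exactly to the Hilbert generated spaces which have an equivalent $2$-convex norm. In these spaces, with a suitable norm, RCRCQ and nonemptiness of the sets suffice. In all other spaces even linear independence of at most two equations does not.

Hilbert generation is forced only by the exponent $1$. Indeed, for every $\alpha<1$ and $\max\{1,2\alpha\}<r<2$, the space $\ell_r(\Gamma)$ with $\Gamma$ uncountable has \PP{\alpha}, and it is not Hilbert generated by Theorems \ref{th:main} and \ref{th:Lr}. We have not determined the best H\"older exponent for a general space which is not Hilbert generated.

\section{Appendix}

The following lemma is of a known kind. For such passages from local to uniform smoothness see \cite{FWZ} and \cite[Chapter V]{DGZ}. We include a proof of the version that we use.

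\begin{lemma}\label{lem:app}
Let $\psi$ be an even continuous convex function on a Banach space $Y$, with $\psi(0)=0$ and $\inf\{\psi(h)\mid\|h\|\ge\varepsilon\}>0$ for every $\varepsilon>0$. Suppose that $\psi$ has an $\alpha$-H\"older derivative near $0$, where $0<\alpha\le1$. Then $Y$ has an equivalent $(1+\alpha)$-smooth norm.
\end{lemma}

\begin{proof}
Choose $\varepsilon,c_0>0$ such that, on the ball of radius $2\varepsilon$, the derivative $\psi'$ is bounded by $c_0$ and is $\alpha$-H\"older with constant $c_0$. Choose $0<\theta<\inf\{\psi(h)\mid\|h\|\ge\varepsilon\}$. The set $\{\psi\le\theta\}$ is the unit ball of an equivalent norm $|\cdot|$.

Let $|h|=1$ and $\varphi:=\psi'(h)$. Then $\|h\|<\varepsilon$ and $\psi(h)=\theta$. By convexity, $\varphi(h)\ge\theta$. Put
\[
c_1:=2+2\varepsilon(1+c_0/\theta),\qquad\Lambda:=2c_0c_1^{1+\alpha}/\theta.
\]
Let $z\in Y$ be so small that $\Lambda\|z\|^\alpha\le1$, $(1+c_0/\theta)\|z\|\le1/2$ and $c_1\|z\|\le\varepsilon$. Define
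\[
\tau:=1+\frac{\varphi(z)}{\varphi(h)}+\Lambda\|z\|^{1+\alpha},\qquad w:=\frac{h+z}{\tau}-h=\frac{z-(\tau-1)h}{\tau}.
\]
Then $|\tau-1|\le(1+c_0/\theta)\|z\|\le1/2$. Hence $\|w\|\le c_1\|z\|\le\varepsilon$ and
\[
\varphi(w)=-\tau^{-1}\Lambda\|z\|^{1+\alpha}\varphi(h)\le-\tfrac12\Lambda\theta\|z\|^{1+\alpha}.
\]
It follows that $\psi(h+w)\le\theta+\varphi(w)+c_0\|w\|^{1+\alpha}\le\theta$, that is, $|h+z|\le\tau$. Adding the same inequality for $-z$, we obtain
\[
|h+z|+|h-z|\le2+2\Lambda\|z\|^{1+\alpha}.
\]
Neither $\Lambda$ nor the smallness condition on $z$ depends on $h$.
\end{proof}

\end{document}
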